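# A Short Proof of the SybilSCAR Security Guarantee via Rank-One Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-based Sybil detectors rank the users of a social network by spreading scores from a few labeled users. For their detector SybilSCAR, Wang, Jia, Zhang, and Gong stated that $g$ random attack edges let only $O(g\log|V|/d(S))$ Sybils outrank a benign user, where $d(S)$ is the average Sybil degree. Their argument postulates two approximate recurrences, solves them, and truncates two Taylor series. We give a short proof with no approximations. It uses conservation of score, the rank-one update formula for a matrix inverse, and Markov's inequality. The benign region, the Sybil region, and the labels are arbitrary, and attack edges choose their endpoints in proportion to degree, up to a constant factor. For the simplified detector that Wang et al. analyzed, we obtain the bound after a randomly chosen logarithmic number of iterations. We also obtain it after a prescribed number, under an averaging identity that their argument assumes. For the unsimplified detector, we obtain it after a prescribed number of iterations without that identity. Finally, we show that the bound can fail when endpoints are uniform and degrees are very uneven.

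## 1 Introduction

In a Sybil attack, one adversary operates many accounts in a social network. The adversary can link these accounts to each other freely, but links to benign users, called *attack edges*, are harder to obtain. Structure-based detectors exploit this scarcity, and their security guarantees bound the number of Sybils that $g$ attack edges can get accepted.

The main guarantee of Wang et al. [1, Theorem 4] concerns a "weaker" version of their detector SybilSCAR-D. It assumes that only benign nodes are labeled, that attack edges are random, and that benign scores converge in $O(\log|V|)$ iterations. It concludes that $O(g\log|V|/d(S))$ Sybils are accepted. The argument has three approximate steps:

1. It treats the current scores as independent of the attack edges that produced them.
2. It equates the plain and the degree-weighted average score of a region.
3. It discards Taylor remainders.

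We know of no other proof.

**Our work.** We neither derive nor solve recurrences for the average scores. First, we bound the score that leaves the benign region by comparison with the network that has no attack edges. This step alone replaces the argument of [1], given its identification of the two averages. Second, we remove that identification by inserting the attack edges one at a time. Each insertion is a rank-one update whose expected effect is bounded by the product of two known row sums.

Our contributions are the following:

- We give a short, complete proof of a precise form of the guarantee (Theorem 1(a) and (b)).
- The same proof covers SybilSCAR-D itself, which the guarantee in [1] does not (Theorem 1(c)).
- We show that the guarantee is false in general if "random" is read as "uniformly random" (Theorem 2).

## 2 Related Work

### 2.1 Structure-based Methods

SybilGuard [2] and SybilLimit [3] bound accepted Sybils by analyzing random routes. For SybilRank, Cao et al. [4] obtained the bound $O(g\log|V|)$ by modeling the aggregate trust exchanged between the two regions. Guarantees of this kind were later given for Íntegro [5], SybilWalk [6], and SybilSCAR [1]. We keep the last step of [4] and [1], which divides the total Sybil score by the score needed for acceptance. Alvisi et al. [7] proved guarantees of a different form for a detector based on personalized PageRank.

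### 2.2 Other Methods

Our Lemma 1 adapts the escaping-mass argument of Spielman and Teng [8, Proposition 2.5], with random attack edges in place of a random starting node. The discounted score in our Lemma 2 is a degree-normalized personalized PageRank vector, as used by Andersen, Chung, and Lang [9]. The update formula is that of Sherman and Morrison [10], and its form for inserting an edge into a regularized Laplacian appears in work of Chebotarev and Shamis [11]. We average this formula over a random attack edge. Kloumann, Ugander, and Kleinberg [12] justified region-level recurrences for stochastic block models, where the regions themselves are random.

## 3 Problem Definition

### 3.1 Structure-based Sybil Detection

The node set $V$ consists of the benign nodes $B$ and the Sybils $S$. Each region is a fixed undirected graph without isolated nodes. Let $k_a$ be the degree of node $a$ inside its own region, and put
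$$m_B=\sum_{v\in B}k_v,\qquad m_S=\sum_{u\in S}k_u .$$
The attacker adds $g\ge1$ edges $(v_i,w_i)\in B\times S$, counted with multiplicity. In the resulting graph, node $a$ has neighbors $\Gamma_a$ and degree $d_a$. The average Sybil degree is $d(S)=(m_S+g)/|S|$.

A fixed nonempty set $L_b\subseteq B$ is labeled. We call the negative of the residual posterior probability of [1] the *score*, so that a high score suggests a benign node. For a parameter $\theta>0$, the weaker version of SybilSCAR-D computes
$$x^{(0)}=\theta\,\mathbf 1_{L_b},\qquad x^{(t+1)}_a=\frac1{d_a}\sum_{b\in\Gamma_a}x^{(t)}_b. \tag{1}$$
SybilSCAR-D itself adds $x^{(0)}$ again in every iteration, so its score after $t$ iterations is $x^{(0)}+\dots+x^{(t)}$.

Given an output score vector $f$, a Sybil $u$ is *accepted* if $f_u\ge f_v$ for at least one benign node $v$. We write $N$ for the number of accepted Sybils.

### 3.2 Threat Model

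The assumptions in [1] are informal. We give them the following meaning.

**Random attack edges.** The attack edges are independent and, for some $\kappa\ge1$,
$$\Pr[(v_i,w_i)=(v,w)]\le\kappa\,\frac{k_v}{m_B}\,\frac{k_w}{m_S}\qquad(v\in B,\ w\in S). \tag{2}$$
They are drawn once, before the detector runs. With $\kappa=1$, the expected number of attack edges at a node is proportional to its degree in its region. This matches the recurrences of [1], which use a single attack-edge fraction for each region. Uniform endpoints satisfy (2) with constant $\kappa$ whenever each region has minimum degree comparable to its average degree.

**Convergence in the benign region.** Fix a constant $c\in(0,1]$. We call $f$ *converged* if
$$\min_{v\in B}f_v\ \ge\ c\,\frac{\sum_{v\in B}d_vf_v}{\sum_{v\in B}d_v}. \tag{3}$$
The assumption is that the scores are converged from some iteration $\Omega=O(\log|V|)$ on. We use it only for the output. The proof in [1] treats all benign scores as equal, which is the case $c=1$.

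**Sparse cut.** For a failure probability $\delta\in(0,1)$, we require
$$8\kappa g\Omega\le\delta\, m_B. \tag{4}$$
A sparse cut is part of the threat model of [1], and the Taylor expansions there need both $g\Omega/m_B$ and $g\Omega/m_S$ to be small. We need only the first condition.

## 4 Theoretical Analysis

### 4.1 Security Guarantee

For an output $f$, let $\gamma$ be the ratio of the plain average Sybil score to the degree-weighted one:
$$\gamma=\frac{d(S)\sum_{u\in S}f_u}{\sum_{u\in S}d_uf_u},$$
with $\gamma=1$ if all Sybil scores vanish. The derivation in [1] takes $\gamma=1$. In every graph, $\gamma\le d(S)/\min_{u\in S}d_u$.

**Theorem 1.** *Let $\Omega\ge1$ be an integer, and assume (2) and (4). In each of the following cases, outside an event of probability at most $\delta$, a converged output satisfies the stated bound.*

*(a) The weaker version runs for $\tau$ iterations, where $\tau$ is uniform on $\{\Omega,\dots,2\Omega-1\}$ and independent of the graph. Then*
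$$N\le\frac{576\,\kappa}{c\,\delta}\cdot\frac{g\,\Omega}{d(S)}.$$

*(b) The weaker version runs for exactly $\Omega$ iterations. Then*
$$N\le\frac{16\,\gamma\,\kappa}{c\,\delta}\cdot\frac{g\,\Omega}{d(S)}.$$

*(c) SybilSCAR-D runs for exactly $\Omega$ iterations. Then the bound in (a) holds.*

*Proof.* See Appendix A. ∎

For constant $\kappa,c,\delta$ and $\Omega=O(\log|V|)$, part (a) gives $N=O(g\log|V|/d(S))$ for arbitrary regions and labels. This is the conclusion of [1, Theorem 4], whose statement does not fix the stopping iteration. The proof in [1] stops at iteration $\Omega$ and takes $\gamma=1$, and part (b) covers that setting.

We do not prove the bound for the weaker version when the iteration is prescribed and $\gamma$ is unbounded. In that case, our argument for (a) loses one more factor of $\Omega$.

### 4.2 Impact of the Assumptions

**Distribution of attack edges.** Some condition like (2) is necessary.

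**Theorem 2.** *There is a sequence of instances with independent attack edges uniform on $B\times S$, in which*
$$\Omega=O(\log|V|),\qquad g\Omega=o(\min\{m_B,m_S\}),\qquad g\to\infty,\qquad \frac{g\log|V|}{d(S)}\to0,$$
*and the following holds with probability tending to 1. For every $t\in[\Omega,2\Omega)$, the vector $x^{(t)}$ is converged with $c=1/2$, and at least $g/3$ Sybils score strictly higher than some benign node.*

*Proof.* See Appendix B. ∎

**The approximate recurrences.** For comparison, suppose one grants the model of [1], in which the average scores $s_t$ and $b_t$ of the Sybil and benign regions obey
$$s_{t+1}=C_Sb_t+(1-C_S)s_t,\qquad b_{t+1}=C_Bs_t+(1-C_B)b_t .$$
Here $s_0=0$, $C_S=g/(m_S+g)$, and $C_B=g/(m_B+g)$. Even then, nothing needs to be solved. Both sequences stay in $[0,b_0]$, so $s_\Omega\le\Omega C_Sb_0$ and $b_\Omega\ge(1-\Omega C_B)b_0$. If $\Omega C_B\le1/2$, the number of Sybils with score at least $b_\Omega$ is therefore at most
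$$|S|\,s_\Omega/b_\Omega\le 2g\Omega/d(S).$$
This is the final inequality of [1], with the same constant. It does need a sparse cut: for fixed $\Omega\ge2$, $C_B=1/2$, and $C_S\to0$, its left side is asymptotic to $2g(2^\Omega-1)/d(S)$. Our proof of Theorem 1 does not use these recurrences.

## 5 Conclusion and Future Work

The SybilSCAR guarantee follows from a comparison with the attack-free network and one averaged rank-one update. The same two steps cover the unsimplified detector. It remains open 1) whether $\gamma$ can be removed from Theorem 1(b), and 2) whether a similar bound holds for the constant-weight variant SybilSCAR-C.

## Appendix A: Proof of Theorem 1

**Overview.** Lemma 1 shows that the benign region keeps most of its score, and Lemma 2 shows that each Sybil receives little. Counting then finishes the proof. Part (b) needs only Lemma 1.

**Notations.** Put $T=2\Omega$ and $\mu=\theta\sum_{l\in L_b}k_l/m_B$. Inequalities between vectors are entrywise. By (2) and (4),
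$$\Pr[v_i=v]\le\kappa k_v/m_B,\qquad g\le\kappa g\le m_B .$$

**Score leaving the benign region.**

**Lemma 1.** *There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le\kappa\mu gT$ such that, for all $t\le T$,*
$$\sum_{u\in S}d_ux^{(t)}_u\le\Lambda,\qquad\sum_{v\in B}d_vx^{(t)}_v\ge\mu m_B-\Lambda .$$

*Proof.* Rule (1) conserves $\sum_{a\in V}d_ax_a^{(t)}$. This sum is at least $\mu m_B$ and starts entirely in $B$, so it suffices to show that $B$ loses at most $\Lambda$ of it.

Define two sequences on $B$, both starting from $x^{(0)}$:
$$y_v^{(t+1)}=\frac1{d_v}\sum_{a\in\Gamma_v\cap B}y_a^{(t)},\qquad z_v^{(t+1)}=\frac1{k_v}\sum_{a\in\Gamma_v\cap B}z_a^{(t)} .$$
By induction, $y^{(t)}\le x^{(t)}$ and $y^{(t)}\le z^{(t)}$ on $B$. Moreover,
$$\sum_{v\in B}d_vy_v^{(t+1)}=\sum_{v\in B}k_vy_v^{(t)}=\sum_{v\in B}d_vy_v^{(t)}-\sum_{i=1}^gy_{v_i}^{(t)} .$$
Hence the loss is at most $\Lambda=\sum_{t<T}\sum_iz^{(t)}_{v_i}$. The sequence $z$ does not depend on the attack edges, and it conserves $\sum_vk_vz_v^{(t)}=\mu m_B$. Therefore $\mathbb E z^{(t)}_{v_i}\le\kappa\mu$. ∎

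**Score reaching a Sybil.**

**Lemma 2.** *Every $u\in S$ satisfies $\sum_{t<T}\mathbb E x_u^{(t)}\le9\kappa\mu gT^2/m_S$.*

*Proof.* Let $K=\operatorname{diag}(k_a)$ and $D=\operatorname{diag}(d_a)$. Let $\Delta_i$ be the Laplacian (degree matrix minus adjacency matrix) of the two regions together with the first $i$ attack edges, and put
$$R_i=(K/T+\Delta_i)^{-1}.$$
The matrix being inverted is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So $R_i$ is symmetric, positive definite, and entrywise nonnegative (by the Neumann series). Since $\Delta_i\mathbf 1=0$,
$$\sum_{b\in V}R_i(a,b)\,k_b=T\qquad\text{for every }a\in V. \tag{5}$$

*Inserting one edge.* Fix $l\in L_b$. Write $R=R_{i-1}$ and $h=\mathbf 1_{v_i}-\mathbf 1_{w_i}$, so that $\Delta_i=\Delta_{i-1}+hh^{\top}$. The Sherman–Morrison formula states that
$$R_i=R-\frac{(Rh)(Rh)^{\top}}{1+h^{\top}Rh}.$$
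The denominator is at least 1. Expanding the $(l,u)$ entry and dropping the two nonpositive terms gives
$$R_i(l,u)\le R(l,u)+J_i,\qquad J_i=R(l,v_i)R(u,w_i)+R(l,w_i)R(u,v_i). \tag{6}$$
The $i$th edge is independent of $R$, so (2) and (5) give
$$\mathbb E[J_i\mid R]\le\frac{\kappa}{m_Bm_S}\sum_{a,b\in V}k_aR(l,a)\,k_bR(u,b)=\frac{\kappa T^2}{m_Bm_S}=:\eta .$$
The regions start disconnected, so $R_0(l,u)=0$. Hence $\mathbb ER_i(l,u)\le i\eta$.

*Attack edges at $l$.* By (6) and independence,
$$\mathbb E\big[\mathbf 1\{v_g=l\}\,R_g(l,u)\big]\le\frac{\kappa k_l}{m_B}\,g\eta+\eta\le2k_l\eta .$$
The same bound holds for every attack edge, since any of them can be inserted last. As $d_l=k_l+\sum_i\mathbf 1\{v_i=l\}$, we obtain
$$\mathbb E[d_lR_g(l,u)]\le3k_l\,g\eta. \tag{7}$$

*From $R_g$ to scores.* Let $X=\sum_{t\ge0}(1+1/T)^{-t-1}x^{(t)}$. Rule (1) gives $(D/T+\Delta_g)X=Dx^{(0)}$. Since $KX\le DX$ and $R_g$ is nonnegative, $X\le R_gDx^{(0)}$. By (7),
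$$\mathbb EX_u\le3g\eta\,\theta\sum_{l\in L_b}k_l=3\kappa\mu gT^2/m_S .$$
Every term with $t<T$ has weight at least $(1+1/T)^{-T}>1/3$ in $X$, which proves the lemma. ∎

**Security guarantee.** By Markov's inequality and (4), with probability at least $1-\delta/2$,
$$\Lambda\le4\kappa\mu g\Omega/\delta\le\mu m_B/2 .$$
Assume this event. In case (c), divide the output by $\Omega+1$, which affects neither $N$ nor (3). In all three cases, the output $f$ is then an average of one or more vectors $x^{(t)}$ with $t<T$, so it satisfies both inequalities of Lemma 1.

The degree-weighted average benign score is thus at least $(\mu m_B/2)/(m_B+g)\ge\mu/4$. If $f$ is converged, every accepted Sybil has score at least $c\mu/4$, and so
$$N\le\frac4{c\mu}\sum_{u\in S}f_u. \tag{8}$$

In case (b), Lemma 1 and the definition of $\gamma$ give $\sum_{u\in S}f_u\le\gamma\Lambda/d(S)$. With (8), this proves (b).

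In cases (a) and (c), Lemma 2 gives
$$\mathbb Ef_u\le\frac1\Omega\sum_{t<T}\mathbb Ex_u^{(t)}\le\frac{36\kappa\mu g\Omega}{m_S}.$$
By Markov's inequality and (8), outside a further event of probability at most $\delta/2$,
$$N\le\frac{288\,\kappa g\Omega}{c\,\delta}\cdot\frac{|S|}{m_S}.$$
If $g\le m_S$, then $|S|/m_S\le2/d(S)$, and the bound follows. If $g>m_S$, then $N\le|S|\le2g/d(S)$ directly. ∎

## Appendix B: Proof of Theorem 2

**Construction.** Let $n$ be large and even. The benign region is a clique on $n$ nodes, all labeled. The Sybil region is a clique on $n$ nodes together with a perfect matching on $n$ further nodes. Take $g=\lfloor n^{1/3}\rfloor$ and $\Omega=\lceil15\ln n\rceil$. Then $m_B=n(n-1)$, $m_S=n^2$, and $d(S)\ge n/2$, which gives the stated asymptotics.

Since $g\to\infty$ and $g^2/n\to0$, the following hold with probability tending to 1:

- All endpoints of attack edges are distinct, and no two lie on the same matching edge.
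- At least one attack edge enters the Sybil clique.
- At least $g/3$ attack edges enter the matching.

Fix such a graph and $t\in[\Omega,2\Omega)$. Let $r_a$ be the probability that a simple random walk from $a$ is in $S$ at time $t$. By (1), $x_a^{(t)}=\theta(1-r_a)$.

**Benign nodes.** From a node of either clique, the next step uses an attack edge with probability at most $1/n$. Thus $r_v\le t/n$ for all $v\in B$, and $x^{(t)}$ is converged with $c=1/2$. Let $v_0\in B$ be adjacent to the Sybil clique. A walk from $v_0$ may cross at once and stay, so
$$r_{v_0}\ge\frac1n\Big(1-\frac tn\Big).$$

**Sybils in the matching.** Let $w$ be an endpoint of an attack edge in the matching, with partner $w'$ and benign neighbor $v$. If a walk from $w$ is in $S$ at time $t$, one of two events has occurred.

1. *The walk never used an edge inside $B$.* It then stayed in $\{w',w,v\}$. From each of these nodes, it uses an edge inside $B$ within three steps with probability at least $\frac12(1-\frac1n)\ge\frac13$. So this event has probability at most $(2/3)^{\lfloor t/3\rfloor}=O(n^{-2})$.
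2. *The walk used an edge inside $B$ and then immediately an attack edge.* This event has probability at most $t\cdot\frac g{n-1}\cdot\frac1n=o(1/n)$.

Hence $r_w<r_{v_0}$ for large $n$, uniformly in $t$. There are at least $g/3$ such Sybils $w$, and each scores strictly higher than $v_0$. ∎
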